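# MINIMAX TESTING OF THE MARKOV PROPERTY FOR UNIFORMLY MIXING PROCESSES WITH HÖLDER DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Roussas [15] showed how to estimate, under Doeblin's hypothesis, the initial density $p$, the two-dimensional joint density $q$ and the transition density $t=q/p$ of a stationary Markov process. These functions describe the whole law of the process because it is assumed to be Markovian, and one would like to check that assumption on the same observations. For finitely many states there are chi-square tests [2]. For continuous states, tests have been based on the Chapman–Kolmogorov equation [1], on conditional characteristic functions [5] and on generative models [18]. These papers study the level and power of particular procedures. As far as we know, the smallest departure from the Markov property that any procedure can detect has not been determined.

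The closest optimality results concern conditional independence in independent identically distributed triples. Without regularity conditions no test has power [16]. Optimal rates are known in several discrete settings [4], and for a low-dimensional conditioning variable on which the conditional laws depend in a Lipschitz manner ([13]; see also [10]).

In this paper we find the minimax rate for testing the Markov property from one trajectory of length $n$. The process takes values in $[0,1]^d$ and is stationary and uniformly mixing at a geometric rate. Its density $p$ is bounded below, and $q$ has Hölder smoothness $\beta$. For a fixed $r\ge2$, the departure from the Markov property is the difference $\Delta$ between the joint density of $r+1$ consecutive observations and the product $p\,t\cdots t$. We assume that $\Delta$ has Hölder smoothness $s$. Provided the constant defining the class is large enough, the smallest detectable $L^2$ norm of $\Delta$ has exact order

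$$\max\left\{n^{-1/\left(2+\frac{(r+1)d}{2s}\right)},\ \ n^{-1/\left(1+\frac d{4\beta}+\frac{3d}{4s}\right)}\right\}. \tag{1.1}$$

This holds for all $d\ge1$, $r\ge2$ and $\beta,s>0$, with no logarithmic factors. Three consequences may be noted.

(a) The first term is Ingster's rate for testing a *simple* hypothesis in dimension $(r+1)d$ ([8], [3]). It prevails exactly when $d/(4\beta)\le1+(2r-1)d/(4s)$, and in particular when $s=\beta$. Ignorance of $t$ then costs nothing in the rate.

(b) For rougher transition densities the second term prevails. It does not depend on $r$, and it is slower than $n^{-4\beta/(4\beta+d)}$ however smooth the departure may be.

(c) Remote memory can be easier to detect than recent memory. A departure that first appears at lag $r$ is detected at the first rate as soon as $\beta\ge d/(2r)$. For $d=1$, $\beta=1/10$ and large $s$, the optimal exponent is close to $2/7$ at lag two and close to $1/2$ at lag five.

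The main theorem is stated in section 2. In section 3 we estimate a weighted version of the departure by splicing together pieces of the trajectory that pass close to one another. Under the null hypothesis, each additional splice reduces the bias by a further power of the bandwidth. This is why the second term of (1.1) is free of $r$. The tests are constructed in section 4 and shown to be optimal in section 5. A bound on the distance between two mixtures is deferred to the appendix.

Several ingredients are borrowed. A single splice is the local exchange used in [13] and [10], and its bias is treated as for quadratic functionals [11]. Separate subsamples are used as in [12]. The repeated subtraction of projections was suggested by Zwanzig's memory expansion [19]. The first lower bound is Ingster's argument. The second develops the correlated perturbations of [14] and [9], where related changes of regime occur in estimation problems, together with the decomposition into clusters of [17].

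## 2. Assumptions and the main result

Let $S=[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ with respect to Lebesgue measure on a power of $S$. For $s>0$, let $s'$ be the largest integer smaller than $s$. The Hölder norm $\|f\|_{(s)}$ is the maximum of the supremum norms of the derivatives of order at most $s'$ and of the $(s-s')$-Hölder constants of those of order $s'$. A *dyadic* number is one of the form $2^{-j}$, $j\ge0$. For dyadic $h$, the operator $\Pi_h$ averages a function over the cubes of the grid of side $h$.

Let $\{X_j\}$ be a stationary process with values in $S$, and let $q_i$ be the density of $(X_0,\dots,X_i)$. Put $p=q_0$, $q=q_1$ and $t(x,y)=q(x,y)/p(x)$. For a fixed $r\ge2$ and $1\le i\le r$, define

$$q_i^*(x_0,\dots,x_i)=p(x_0)\prod_{j=1}^it(x_{j-1},x_j),\qquad \Delta_i=q_i-q_i^*,\qquad \Delta=\Delta_r .$$

Then $\Delta_1=0$, and $\Delta_{i-1}$ is obtained from $\Delta_i$ by integrating out the last variable. Hence

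$$\|\Delta_{i-1}\|\le\|\Delta_i\|,\qquad \|\Delta_i-\Pi_h\Delta_i\|\le\|\Delta-\Pi_h\Delta\|. \tag{2.1}$$

We make the following assumptions.

**(A1)** $\|q\|_{(\beta)}\le L$ and $p\ge1/L$.

**(A2)** $|P(B\mid A)-P(B)|\le Le^{-j/L}$ whenever $j\ge1$, $A\in\sigma(X_i,\,i\le0)$, $P(A)>0$ and $B\in\sigma(X_i,\,i\ge j)$.

For a Markov process, (A2) holds for some $L$ under the hypothesis $(D_0)$ of [6], which is the one used in [15].

Let $H_0$ be the class of stationary Markov processes satisfying (A1) and (A2). Let $H_1(\rho)$ be the class of all stationary processes satisfying (A1) and (A2) for which $q_r$ exists and

$$\|\Delta\|_{(s)}\le M,\qquad \|\Delta\|\ge\rho .$$

The alternatives need not be Markovian of any order. Note that $H_0\subset H_1(0)$, and that $q_i$ and $q_i^*$, $i\le r$, are uniformly bounded over $H_1(0)$.

For $0<\alpha<1$, let $\rho_n$ be the infimum of those $\rho$ for which some test $\Phi=\Phi(X_1,\dots,X_n)$ satisfies

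$$\sup_{H_0}E\Phi+\sup_{H_1(\rho)}E(1-\Phi)\le\alpha .$$

Finally, set

$$a=\frac d{4\beta},\quad b=\frac d{4s},\quad \gamma_1=2+2(r+1)b,\quad \gamma_2=1+a+3b,\quad \gamma=\max(\gamma_1,\gamma_2).$$

The letters $c$ and $C$ denote positive constants depending only on $d,r,\beta,s,L,M,\alpha$. Their values may change from line to line.

**THEOREM 2.1.** *Minimax rate. Let $d\ge1$, $r\ge2$, $\beta,s,M>0$ and $0<\alpha<1$. There is $L_0=L_0(d,r,\beta)$ such that, for $L\ge L_0$ and all large $n$,*

$$c\,n^{-1/\gamma}\le\rho_n\le C\,n^{-1/\gamma}.$$

*The upper bound holds for every $L$. The lower bound remains true when the alternatives are restricted to Markov processes of order at most $r$.*

The smoothness of $\Delta$ enters the upper bound through the following form of a known fact ([8], [3]).

**LEMMA 2.1.** *For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all small dyadic $h$ and all $f$ on $S^{r+1}$ with $\|f\|_{(s)}\le M$,*

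$$\|f-\Pi_hf\|\le\eta\|f\|+C_\eta h^s .$$

PROOF. The polynomials of degree smaller than $s$ form a finite-dimensional space. Hence there is a dyadic $h_0$ such that $\|g-\Pi_{h_0}g\|\le\eta\|g\|$ for all of them. Now let $g$ equal a Taylor polynomial of $f$ on each cube of side $h/h_0$. Then $\|f-g\|\le C(h/h_0)^s$ and, by scaling, $\|g-\Pi_hg\|\le\eta\|g\|$. The triangle inequality gives the result. ∎

## 3. Estimation of the departure by splicing

Fix $i\in\{2,\dots,r\}$ and dyadic numbers $\ell\le h$, and put $m=\ell^{-d}$. Let $K$ be the orthogonal projection of $L^2(S)$ onto the functions that are polynomials of degree smaller than $\beta$ on each cube of side $\ell$. Its kernel satisfies

$$|K(x,z)|\le Cm\,\mathbf 1\{x\text{ and }z\text{ lie in the same cube}\}. \tag{3.1}$$

Thus $K$ is bounded in the supremum norm, and Taylor's theorem gives

$$|f-Kf|\le C\|f\|_{(\beta)}\ell^\beta . \tag{3.2}$$

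For each cube $Q$ of side $\ell$, orthogonality then gives

$$\Big|\int_Qg\,(f-Kf)\Big|=\Big|\int_Q(g-Kg)(f-Kf)\Big|\le C\|f\|_{(\beta)}\|g\|_{(\beta)}\,\ell^{2\beta}|Q|. \tag{3.3}$$

On a function of several points, $K$ acts in the first one.

Let $Y^0,\dots,Y^{i-1}$ be paths in $S^{i+1}$, with time indexed by $0,\dots,i$. For $J\subset\{1,\dots,i-1\}$, the spliced path $W^J$ starts along $Y^0$ and switches to $Y^j$ immediately after each time $j\in J$. That is, $W^J_l=Y^j_l$, where $j$ is the largest element of $J$ smaller than $l$, and $j=0$ if there is none. For a function $\varphi$ on $S^{i+1}$, define

$$G_\varphi(Y^0,\dots,Y^{i-1})=\sum_J(-1)^{|J|}\,\varphi(W^J)\prod_{j=1}^{i-1}K(W^J_j,Y^j_j). \tag{3.4}$$

For $i=2$ this is

$$K(Y^0_1,Y^1_1)\,\big[\varphi(Y^0_0,Y^0_1,Y^0_2)-\varphi(Y^0_0,Y^0_1,Y^1_2)\big].$$

Cut the sample into $4r$ consecutive stretches of length $\lfloor n/4r\rfloor$ and keep every other one. By (A2), the joint law of the $2r$ retained stretches is within $Ce^{-cn}$, in total variation, of the product of their laws. *In this section and the next we compute under the product law.* This changes each error probability by at most $Ce^{-cn}$.

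Let $V$ be the space of functions on $S^{i+1}$ that are constant on the cubes of side $h$. Its dimension is $D_i=h^{-(i+1)d}$. Assign one of the first $i$ retained stretches to each of $Y^0,\dots,Y^{i-1}$. Define $\hat\mu_i\in V$ as follows: for $\varphi\in V$, the number $\langle\hat\mu_i,\varphi\rangle$ is the average of $G_\varphi$ as each $Y^j$ runs over all windows of $i+1$ consecutive observations in its stretch. Put $\mu_i=E\hat\mu_i$.

**THEOREM 3.1.** *The mean. Under $H_0$,*

$$\|\mu_i\|\le C\ell^{i\beta}. \tag{3.5}$$

*For every process in $H_1(0)$ and all small $h$,*

$$\|\Delta_i\|\le C\big(\|\mu_i\|+\|\Delta_{i-1}\|+\ell^{i\beta}+\|\Delta-\Pi_h\Delta\|\big). \tag{3.6}$$

PROOF. Let the $Y^j$ be independent with density $q_i$. Write $J=\{j_1<\dots<j_e\}$ and $j_{e+1}=i$, so that $j_1=i$ when $J$ is empty. We integrate the corresponding term of (3.4), with $x$ denoting the value of $W^J$.

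If $1\le j<i$ and $j\notin J$, the path $Y^j$ enters only through $Y^j_j$, and it contributes $Kp(x_j)$. If $j=j_l$, it supplies the coordinates $x_{j_l+1},\dots,x_{j_{l+1}}$, while $Y^j_j$ is integrated against $K(x_j,\cdot)$. Therefore $\mu_i=\Pi_hF$, where $F=\sum_J(-1)^{|J|}F_J$ and

$$F_J(x)=q_{j_1}(x_0,\dots,x_{j_1})\prod_{l=1}^e(Kq_{j_{l+1}-j_l})(x_{j_l},\dots,x_{j_{l+1}})\prod_{\substack{1\le j<i\\ j\notin J}}Kp(x_j). \tag{3.7}$$

Define $F_J^*$ and $F^*$ by replacing every $q_l$ by $q_l^*$. The sum over $J$ then factorizes:

$$F^*(x)=q(x_0,x_1)\prod_{j=1}^{i-1}R(x_j,x_{j+1}),$$

where

$$R(x,y)=Kp(x)\,t(x,y)-Kq(x,y)=(Kp-p)(x)\,t(x,y)+(q-Kq)(x,y).$$

By (3.2), $|R|\le C\ell^\beta$. By (A1), the functions $p$, $q(x_0,\cdot)$, $q(\cdot,x_2)$ and $q(x_0,\cdot)\,t(\cdot,x_2)$ have bounded $\beta$-Hölder norms. Applying (3.3) to both terms of $R$, we get

$$\Big|\int_Qq(x_0,x_1)R(x_1,x_2)\,dx_1\Big|\le C\ell^{2\beta}|Q|$$

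for every cube $Q$ of side $\ell$. The other $i-2$ factors of $F^*$ do not involve $x_1$, and each cube of side $h$ is a union of such cubes $Q$. Hence

$$|\Pi_hF^*|\le C\ell^{i\beta}.$$

Under $H_0$ we have $F=F^*$, so (3.5) follows.

In general, $F_\emptyset-F_\emptyset^*=w\Delta_i$, where $w(x)=\prod_{j=1}^{i-1}Kp(x_j)$. If $J$ is not empty, only densities $q_l$ with $l<i$ occur in (3.7). All the factors are bounded and $K$ is a contraction in $L^2$. Replacing the factors one at a time and using (2.1), we find $\|F_J-F_J^*\|\le C\|\Delta_{i-1}\|$. Thus

$$\|\mu_i-\Pi_h(w\Delta_i)\|\le C\big(\|\Delta_{i-1}\|+\ell^{i\beta}\big).$$

For small $h$ we have $c\le w\le C$, by (A1) and (3.2). Since $\Pi_h(w\,\Pi_h\Delta_i)=(\Pi_hw)(\Pi_h\Delta_i)$, it follows that

$$\|\Pi_h(w\Delta_i)\|\ge c\|\Delta_i\|-C\|\Delta_i-\Pi_h\Delta_i\|.$$

The last two inequalities and (2.1) give (3.6). ∎

The next result allows $m$ to be much larger than $n$, in which case most cubes of side $\ell$ are never visited.

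**THEOREM 3.2.** *The variance. For every process in $H_1(0)$ and every $\varphi\in V$,*

$$\operatorname{Var}\langle\hat\mu_i,\varphi\rangle\le Cv_i\|\varphi\|^2,\qquad\text{where}\quad v_i=\frac1n\Big(1+\frac mn\Big)^{i-1}.$$

PROOF. We use the covariance inequality for uniformly mixing processes [7]. It says that the correlation between square integrable variables separated by $j$ steps is at most twice the square root of the bound in (A2). Consequently, if $Ef(Y^0)=0$, the average of $f$ over the windows of one stretch has second moment at most $(C/n)Ef(Y^0)^2$.

Write the Hoeffding decomposition $G_\varphi=\sum_UG_U$. Here $U\subset\{0,\dots,i-1\}$, and $G_U$ depends on $Y^U=(Y^j,\,j\in U)$ and is centered in each of these paths. Apply the preceding bound to one stretch at a time, conditionally on the others. The average of $G_U$ is then seen to have second moment at most

$$(C/n)^{|U|}EG_U^2\le(C/n)^{|U|}E\big[E(G_\varphi\mid Y^U)^2\big]. \tag{3.8}$$

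By (3.1), the term of (3.4) indexed by $J$ is bounded in absolute value by $CI_J|\varphi(W^J)|$, where

$$I_J=\prod_{j=1}^{i-1}m\,\mathbf 1\{W^J_j\text{ and }Y^j_j\text{ lie in the same cube of side }\ell\}.$$

The $j$th constraint joins $Y^j$ to a path with a smaller index. The constraints therefore form a tree on the $i$ paths.

For nonempty $U$, root this tree at a member of $U$, and discard each constraint that joins a member of $U$ to its parent. Integrate out the paths outside $U$, beginning with those farthest from the root. Each of them contributes a factor at most $L/m$. Hence

$$E(I_J\mid Y^U)\le Cm^{|U|-1}.$$

Moreover, formula (3.7), with $K(x,z)$ replaced by $m$ times the indicator in (3.1), shows that $E[I_J\varphi(W^J)^2]\le C\|\varphi\|^2$. By the conditional Schwarz inequality, (3.8) is therefore at most $Cn^{-|U|}m^{|U|-1}\|\varphi\|^2$. Summation over nonempty $U$ completes the proof. ∎

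## 4. Tests attaining the rate

Let $\hat\mu_i'$ be computed in the same way from $i$ other retained stretches, and put

$$T_i=\langle\hat\mu_i,\hat\mu_i'\rangle .$$

Let $\Sigma$ be the covariance operator of $\hat\mu_i$. By Theorem 3.2 its norm is at most $Cv_i$. Hence

$$ET_i=\|\mu_i\|^2,\qquad \operatorname{Var}T_i=2\langle\mu_i,\Sigma\mu_i\rangle+\operatorname{tr}\Sigma^2\le C\big(v_i\|\mu_i\|^2+D_iv_i^2\big). \tag{4.1}$$

Put $\delta=n^{-1/\gamma}$. Let $h$ be the largest dyadic number not exceeding $\delta^{1/s}$. For $T_i$, use the largest dyadic number $\ell_i$ not exceeding $\min(h,\delta^{1/(i\beta)})$. Then

$$\ell_i^{\,i\beta}\le\delta,\qquad D_i^{1/2}\le C\delta^{-2(i+1)b},\qquad \ell_i^{-d}\le C\max(\delta^{-4b},\delta^{-4a/i}).$$

Since $4b\le\gamma_1$, we have $\delta^{-4b}\le n$. Therefore

$$D_i^{1/2}v_i\le C\delta^{\gamma-2(i+1)b}+C\delta^{\,i\gamma-4a(i-1)/i-2(i+1)b}. \tag{4.2}$$

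The first exponent is at least $2$, because $\gamma\ge\gamma_1$. So is the second, because for $i\ge2$

$$i\gamma\ge i+ia+3ib\ge2+\frac{4(i-1)}i\,a+2(i+1)b .$$

Thus $D_i^{1/2}v_i\le C\delta^2$. By (4.1) and Chebyshev's inequality, every process in $H_1(0)$ satisfies, with probability at least $1-\alpha/4$,

$$\big|T_i-\|\mu_i\|^2\big|\le\tfrac12\|\mu_i\|^2+C\delta^2,\qquad i=2,\dots,r. \tag{4.3}$$

Under $H_0$, relations (3.5) and (4.3) imply $\max_iT_i\le C_1\delta^2$ for a suitable constant $C_1$. We reject $H_0$ when this inequality fails.

Suppose now that the process is in $H_1(0)$, that (4.3) holds, and that the test accepts. Then $\|\mu_i\|\le C\delta$ for every $i$. Starting from $\Delta_1=0$, induction in (3.6) gives

$$\|\Delta\|\le C\delta+C\|\Delta-\Pi_h\Delta\|.$$

Lemma 2.1, with $\eta$ small enough, yields $\|\Delta\|\le C\delta$. We have proved the following theorem, which is the upper bound of Theorem 2.1.

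**THEOREM 4.1.** *Attainment of the rate. For suitable $C_1$ and $C$ and all large $n$, the test that rejects when $\max_{2\le i\le r}T_i>C_1n^{-2/\gamma}$ has maximal error probabilities over $H_0$ and $H_1(Cn^{-1/\gamma})$ whose sum is at most $\alpha$.*

We say that the departure *first appears at lag $r$* if $\Delta_{r-1}=0$.

**COROLLARY 4.1.** *Restrict the alternatives to those with $\Delta_{r-1}=0$, and let $L\ge L_0$. If $d/(r\beta)\le\gamma_1$, and in particular if $\beta\ge d/(2r)$, the minimax rate is $n^{-1/\gamma_1}$.*

PROOF. Use $T_r$ alone, with $\delta=n^{-1/\gamma_1}$. The hypothesis gives $\ell_r^{-d}\le Cn$, so that $D_r^{1/2}v_r\le C\delta^2$. The argument above now needs (3.6) only for $i=r$. For the lower bound, the alternatives in Theorem 5.1 below have $\Delta_{r-1}=0$. ∎

Knowledge of $s$, $L$ and $M$ can be dispensed with at the cost of a logarithm.

**COROLLARY 4.2.** *There is a sequence of tests, depending only on $d$, $r$ and $\beta$, with the following property. For all $s$, $L$ and $M$ there is $C$ such that the error probabilities tend to zero uniformly over $H_0$ and over $H_1(Cn^{-1/\gamma}\log n)$.*

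PROOF. Reject if

$$T_i>(\log n)^2\big(\ell^{2i\beta}+D_i^{1/2}v_i\big)$$

for some $i$ and some dyadic $\ell\le h$ with $\ell^{-d}\le n^2$. Under $H_0$, relations (3.5) and (4.1) show that each of these $O(\log^2n)$ events has probability $O(\log^{-4}n)$.

For large $n$, the pairs $(h,\ell_i)$ of Theorem 4.1 are among those used, and their thresholds are $O(\delta^2\log^2n)$. Under the alternative, (3.6) and Lemma 2.1 give $\|\mu_i\|\ge C'\delta\log n$ for some $i$, where $C'$ is large if $C$ is. By (4.1), $T_i\ge\|\mu_i\|^2/2$ with probability tending to one uniformly. ∎

## 5. Optimality of the rate

The two terms of (1.1) require different constructions. In each we place priors on the null hypothesis and on the alternative. The sum of the maximal error probabilities of any test is at least one minus the total variation distance between the resulting mixtures.

Fix a nonzero smooth function $\psi$, supported in the interior of $S$, with $|\psi|\le1$ and $\int\psi=0$. Given $\delta$, let $h$ now be the smallest dyadic number with

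$$h^s\ge C_2\delta . \tag{5.1}$$

The constant $C_2$ is first chosen large, so that the alternatives satisfy $\|\Delta\|_{(s)}\le M$. The constant $c_0$ below is then chosen small.

**THEOREM 5.1.** *The cost of dimension. For $L\ge L_0$ and large $n$, we have $\rho_n\ge cn^{-1/\gamma_1}$. This remains true when the alternatives are restricted to Markov processes of order $r$ with $\Delta_{r-1}=0$.*

PROOF. The null process consists of independent uniform variables. Let $\delta=c_0n^{-1/\gamma_1}$ and

$$B=[0,\tfrac12)^d\times\big([\tfrac12,1]^d\big)^r .$$

Divide $B$ into $D$ cubes $Q$ of side $h$, and let $\Psi_Q$ be the copy on $Q$ of $\psi(x_0)\cdots\psi(x_r)$. Put $g=\delta\sum_Q\xi_Q\Psi_Q$, where the $\xi_Q$ are independent uniform signs.

Start from the null process, and consider its windows of $r+1$ consecutive terms that lie in $B$. Two such windows cannot overlap. Replace each of them by an independent draw from the density proportional to $1+g$ on $B$.

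The new process is stationary. Its past and future are independent across gaps longer than $2r$, so (A2) holds. Since $g$ integrates to zero in each of its $r+1$ arguments, the density of any stretch is the product of $1+g$ over its complete windows. The process is thus Markovian of order $r$, with $q_{r-1}=1$ and $\Delta=g$. Also $\|g\|_{(s)}\le C\delta h^{-s}\le M$ and $\int|g|\ge c\delta$.

Condition on the locations of the complete windows of the sample that lie in $B$, and on the observations outside them. This information has the same law under both hypotheses. If there are $N\le n$ such windows, one plus the conditional chi-square divergence of the mixture from the null law is

$$E\Big(1+\frac{\delta^2\|\psi\|^{2(r+1)}}D\sum_Q\xi_Q\tilde\xi_Q\Big)^N\le\exp\Big(\frac{n^2\delta^4}{2D}\Big)\le\exp\big(Cc_0^{2\gamma_1}\big),$$

where $\tilde\xi$ is an independent copy of $\xi$. For small $c_0$, the total variation distance is less than $1-\alpha$. ∎

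**THEOREM 5.2.** *The cost of roughness. Suppose that $\gamma_2>\gamma_1$. For $L\ge L_0$ and large $n$, we have $\rho_n\ge cn^{-1/\gamma_2}$. This remains true when the alternatives are restricted to Markov processes of order two.*

PROOF. We embed independent triples in a stationary process and then apply Theorem 1 of the appendix.

We begin with a smooth Markov chain that returns only slowly to a certain cube. Put $\nu=4r$. Choose a smooth nonnegative function $e$ of period one that is positive exactly at distance less than $3/(4\nu)$ from the integers, and for which $\sum_{j=0}^{\nu-1}e(\cdot-j/\nu)=1$. Let $e_j(x)=e(x^{(1)}-j/\nu)$, where $x^{(1)}$ is the first coordinate of $x$ and $j$ is taken modulo $\nu$. Set

$$t_0(x,y)=\nu\sum_je_j(x)\,e_{j+2}(y).$$

This is a smooth transition density whose stationary law is uniform.

A step from $x$ is made by choosing the label $j+2$ with probability $e_j(x)$, and then drawing $y$ from the density $\nu e_{j+2}$. The successive labels form a random walk modulo $\nu$ with steps $1$, $2$ and $3$, each of positive probability. This walk is irreducible and aperiodic, so the chain is uniformly mixing at a geometric rate.

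Choose cubes $A_1,A_2,A_3$ on which $e_1,e_3,e_5$, respectively, equal one. Then $t_0=\nu$ on $A_1\times A_2$ and on $A_2\times A_3$. A visit to $A_2$ requires the label $3$, so two such visits are at least $\nu/3>r$ steps apart.

Every $e_j$ is constant on each of the three cubes. Suppose that we record a state exactly when it lies outside these cubes, and otherwise record only which cube contains it. Given this record, the unrecorded positions are independent and uniform on their cubes.

Identify each of the three cubes affinely with $S$. Let $f(x,z,y)$ be a positive density on $S^3$ under which each of $x$, $z$ and $y$ is uniform. Denote by $f_{12}$ and $f_{23}$ the marginal densities of $(x,z)$ and $(z,y)$. Define a process $P_f$ by modifying the stationary $t_0$-chain as follows. At each time $j$ with $X_j\in A_2$, draw an independent triple $(x,z,y)$ from $f$. Replace $X_j$ by $z$. Replace $X_{j-1}$ by $x$ if $X_{j-1}\in A_1$, and replace $X_{j+1}$ by $y$ if $X_{j+1}\in A_3$.

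Each new state depends only on the original chain and on independent auxiliary variables at three neighboring times. Hence $P_f$ is stationary and satisfies (A2), with a constant that does not depend on $f$. Furthermore, a sample of length $n$ can be generated from $n$ independent triples by a randomization that does not depend on $f$.

The density of a stretch under $P_f$ is its density under the $t_0$-chain, multiplied by one factor for each visit to $A_2$ within the stretch. The factor is $f$ if the stretch contains the whole pattern $A_1A_2A_3$ around the visit. It is $f_{12}$ or $f_{23}$ if the stretch contains only $A_1A_2$ or only $A_2A_3$, and it is $1$ otherwise.

It follows that $p=1$, and that $q$ equals $t_0f_{12}$ on $A_1\times A_2$, equals $t_0f_{23}$ on $A_2\times A_3$, and equals $t_0$ elsewhere. It also follows that $P_f$ is Markovian of order two, and of order one if $f=f_{12}f_{23}$.

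Let $g=f-f_{12}f_{23}$ on $A_1\times A_2\times A_3$, and $g=0$ elsewhere. A window of $r+1$ observations contains at most one visit to $A_2$. Therefore

$$\Delta(x)=\prod_{j=1}^rt_0(x_{j-1},x_j)\ \sum_{j=1}^{r-1}g(x_{j-1},x_j,x_{j+1}),\qquad \Delta_2=\nu^2g. \tag{5.2}$$

The inequality $\gamma_2>\gamma_1$ implies $a>1+3b$. Let $f^0$ and $f^1$ be the random densities of Theorem 1 of the appendix, with $\delta=c_0n^{-1/\gamma_2}$. By part (i) of that theorem, both $P_{f^0}$ and $P_{f^1}$ satisfy (A1) when $L\ge L_0$. By part (ii), together with (5.1) and (5.2), we have $P_{f^0}\in H_0$ and $P_{f^1}\in H_1(c\delta)$.

Total variation distance is at most Hellinger distance, and it does not increase under randomization. By part (iii), the distance between the two mixtures is therefore less than $1-\alpha$ for small $c_0$ and large $n$. ∎

Theorems 4.1, 5.1 and 5.2 together prove Theorem 2.1.

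*Remark.* The rate is unchanged if $\|\Delta\|$ is replaced, in the definition of $H_1(\rho)$, by the $L^1$ distance from $q_r$ to the set of all Markov densities on $S^{r+1}$. This distance is at most $\int|\Delta|\le\|\Delta\|$, which gives the upper bound. Conversely, let $\tilde q$ be a Markov density at $L^1$ distance $\eta$ from $q_r$. Each of its transition densities $\tilde t$ satisfies $\int p\,|t-\tilde t|\le2\eta$. Replacing factors one at a time gives $\int|q_r^*-\tilde q|\le(2r-1)\eta$, whence $\int|\Delta|\le2r\eta$. The alternatives constructed above all have $\int|\Delta|\ge c\delta$, so the lower bound also persists.

## Appendix

Here we construct the two families of densities used in Theorem 5.2. In the second family, a smooth conditional dependence is cancelled, on average, by rough perturbations of the two marginal densities. It can then be seen only by comparing triples whose middle coordinates are affected by a common perturbation.

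We write $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is at most $2$, is at most the chi-square divergence, and is subadditive over products.

**THEOREM 1.** *Suppose that $a>1+3b$. Let $\delta=c_0n^{-1/\gamma_2}$ for a fixed $c_0>0$, and let $h$ be given by (5.1). For large $n$ there are random densities $f^0$ and $f^1$ on $S^3$, each taking finitely many values, with the following properties.*

*(i) Both are at least $1/2$, and under both each of $x,z,y$ is uniform. The marginal densities $f_{12}$ and $f_{23}$ equal one near the boundary of $S^2$. Their $\beta$-Hölder norms are bounded by a constant depending only on $d$ and $\beta$.*

*(ii) $f^0=f^0_{12}f^0_{23}$. The function $g=f^1-f^1_{12}f^1_{23}$ vanishes near the boundary of $S^3$. It satisfies $\|g\|_{(s)}\le C\delta h^{-s}$ and $\int|g|\ge c\delta$, with constants independent of $C_2$ and $c_0$.*

*(iii) With $C$ independent of $c_0$,*

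$$\mathcal H^2\big(E(f^0)^{\otimes n},\,E(f^1)^{\otimes n}\big)\le Cc_0^{4\gamma_2}+o(1).$$

PROOF. Put

$$\varepsilon=\delta^{1/2},\qquad \ell=\varepsilon^{1/\beta},\qquad m=\ell^{-d}=\delta^{-2a},\qquad k=h^{-d}\ge c\,\delta^{-4b}.$$

Since $a>1+3b$, both $\ell/h$ and $n/m$ tend to zero.

*Construction.* Divide $S$ into $k$ cubes of side $h$, and let $\psi_1,\dots,\psi_k$ be the copies of $\psi$ on them.

Choose a smooth compactly supported function $\vartheta$ on $\mathbb R^d$ with $\sum_{l\in\mathbb Z^d}\vartheta(\cdot-l)^2=1$. Choose also a nonzero smooth function supported in the interior of the half $\{z^{(1)}<1/2\}$ of $S$, and let $\zeta_Q$ be its copy on the cube $Q$ of side $h$. For $z\in Q$, let $\bar z$ be the reflection of $z$ in the center of $Q$, and put

$$\omega_{Q,l}(z)=\zeta_Q(z)\,\vartheta(z/\ell-l)-\zeta_Q(\bar z)\,\vartheta(\bar z/\ell-l).$$

Each $\omega_{Q,l}$ has integral zero and support of volume at most $C/m$. Only boundedly many of these functions are nonzero at any point. The two terms have disjoint supports, so

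$$\chi(z):=\sum_l\omega_{Q,l}(z)^2=\zeta_Q(z)^2+\zeta_Q(\bar z)^2 .$$

Thus $\chi$ varies only on the scale $h$.

Let $\xi_{Q,j},\xi'_{Q,j},\eta_{Q,l},\eta'_{Q,l}$ be independent uniform signs. For $z\in Q$, define

$$\sigma(x)=\sum_j\xi_{Q,j}\psi_j(x),\qquad \tau(y)=\sum_j\xi'_{Q,j}\psi_j(y),$$

$$u(z)=\sum_l\eta_{Q,l}\,\omega_{Q,l}(z),\qquad u'(z)=\sum_l\eta'_{Q,l}\,\omega_{Q,l}(z).$$

The dependence of $\sigma$ and $\tau$ on $Q$ is suppressed. Set

$$f^0=(1+\varepsilon\sigma u)(1+\varepsilon\tau u'),\qquad f^1=(1+\varepsilon\sigma u)(1+\varepsilon\tau u)-\varepsilon^2\sigma\tau\chi . \tag{1}$$

We have $\int\sigma=\int\tau=0$ and $\int_Qu=\int_Qu'=0$. Hence the marginal densities $f_{12}$ and $f_{23}$ are the factors in parentheses, and each of $x,z,y$ is uniform.

The derivatives of order $j$ of $\varepsilon\sigma u$, $\varepsilon\tau u$ and $\varepsilon\tau u'$ are $O(\varepsilon\ell^{-j})$. Those of $g=-\delta\sigma\tau\chi$ are $O(\delta h^{-j})$, and $\int|g|$ is a fixed multiple of $\delta$. This proves (i) and (ii).

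*Reduction to clusters.* Let $(x_i,z_i,y_i)$, $i\le n$, be the observations. Under every density in (1), the $z_i$ are independent and uniform. We condition on them. Both mixtures then factorize over the cubes $Q$ containing the $z_i$, so we fix one such cube.

Join two indices $i,i'$ with $z_i,z_{i'}\in Q$ if some $\omega_{Q,l}$ is nonzero at both points. Call the connected components *clusters*. Let $\theta=(\xi_{Q,j},\xi'_{Q,j})_{j\le k}$.

Different clusters involve different signs $\eta,\eta'$. Hence, given $\theta$, the clusters are independent. Under hypothesis $\iota\in\{0,1\}$, the pairs $(x_i,y_i)$ of a cluster $I$ have the density

$$F^\iota_{I,\theta}=E_{\eta,\eta'}\prod_{i\in I}f^\iota(x_i,z_i,y_i)=\sum_{U,V\subset I}\kappa^\iota(U,V)\prod_{i\in U}\sigma(x_i)\prod_{i\in V}\tau(y_i). \tag{2}$$

The coefficients depend only on the $z_i$. By (1), they satisfy

$$\kappa^\iota(\emptyset,\emptyset)=1,\qquad \kappa^\iota(U,V)=0\ \text{ if }|U|+|V|=1,\qquad |\kappa^\iota(U,V)|\le(C\varepsilon)^{|U|+|V|}.$$

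Moreover, $\kappa^0(U,V)=\kappa^1(U,V)$ whenever $U$ or $V$ is empty.

Since $Euu'=0$ and $Eu^2=\chi$, a cluster with one element has density $1$ under both hypotheses. From now on we consider only clusters with at least two elements. For these,

$$F^\iota_{I,\theta}\ge2^{-|I|},\qquad |F^\iota_{I,\theta}-1|\le C^{|I|}\delta . \tag{3}$$

Put $\bar F^\iota_I=E_\theta F^\iota_{I,\theta}$, which also satisfies (3). For a sufficiently large constant $C_3$, let

$$\Lambda=\sum_IC_3^{|I|},\qquad \lambda=\delta^2\Lambda/k .$$

We shall prove that

$$\mathcal H^2\Big(E_\theta\prod_IF^0_{I,\theta},\ E_\theta\prod_IF^1_{I,\theta}\Big)\le C\lambda^2 . \tag{4}$$

*Comparison of each mixture with a product.* Fix $\iota$ and omit it from the notation. Let $\tilde\theta$ be an independent copy of $\theta$, and put

$$Z_I=\int\frac{(F_{I,\theta}-\bar F_I)(F_{I,\tilde\theta}-\bar F_I)}{\bar F_I},\qquad Z=\sum_IZ_I .$$

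Then $EZ_I=0$ and $1+Z_I\ge0$. The chi-square divergence of $E_\theta\prod_IF_{I,\theta}$ from $\prod_I\bar F_I$ equals

$$E\prod_I(1+Z_I)-1\le Ee^Z-1\le E\big(Z^2e^{|Z|}\big). \tag{5}$$

Suppose that the $x_i$, $i\in I$, lie in distinct cubes of side $h$, and that the $y_i$ do too. Then $\bar F_I=1$, by (2). The remaining configurations have measure at most $|I|^2/k$. By (3), therefore,

$$\Big|Z_I-\int(F_{I,\theta}-1)(F_{I,\tilde\theta}-1)\Big|\le C^{|I|}\delta^2/k .$$

Let $R_1=k^{-1}\sum_j\xi_{Q,j}\tilde\xi_{Q,j}$ and $R_2=k^{-1}\sum_j\xi'_{Q,j}\tilde\xi'_{Q,j}$. Terms of (2) with different pairs $(U,V)$ are orthogonal, whatever the signs. Hence the last integral equals

$$\sum_{|U|+|V|\ge2}\kappa(U,V)^2\,\big(\|\psi\|^2R_1\big)^{|U|}\big(\|\psi\|^2R_2\big)^{|V|}.$$

Its absolute value is at most $C^{|I|}\delta^2(R_1^2+R_2^2)$. Summing over the clusters, we obtain

$$|Z|\le\lambda\,(1+kR_1^2+kR_2^2).$$

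The variables $R_1$ and $R_2$ are independent averages of $k$ independent signs, so $E\exp(kR_j^2/4)\le\sqrt2$. Thus (5) is at most $C\lambda^2$ when $\lambda\le1/8$. Since $\mathcal H^2\le2$, we have for every value of $\lambda$

$$\mathcal H^2\Big(E_\theta\prod_IF^\iota_{I,\theta},\ \prod_I\bar F^\iota_I\Big)\le C\lambda^2,\qquad \iota=0,1. \tag{6}$$

*Comparison of the two products.* Only terms of (2) with both $U$ and $V$ nonempty contribute to $\bar F^0_I-\bar F^1_I$. Such a term has mean zero over $\theta$ unless two of the $x_i$, $i\in U$, share a cube and two of the $y_i$, $i\in V$, share a cube. In particular, it requires $|U|\ge2$ and $|V|\ge2$.

The difference is therefore bounded by $C^{|I|}\delta^2$, and it vanishes outside a set of measure at most $|I|^4/k^2$. By (3) and subadditivity,

$$\mathcal H^2\Big(\prod_I\bar F^0_I,\ \prod_I\bar F^1_I\Big)\le\delta^4\Lambda/k^2\le\lambda^2,$$

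since $\Lambda$ is either zero or at least one. Together with (6), this proves (4).

*Averaging over the middle coordinates.* Consider a given set of $j\ge2$ indices. There are $j^{j-2}$ trees on this set. Hence the probability that its points $z_i$ lie in $Q$ and form a connected graph is at most

$$j^{j-2}k^{-1}(C/m)^{j-1}.$$

Since $n/m\to0$, we have for large $n$

$$\sum_{j\ge2}\binom nj\,C_3^{2j}\,j^{j-2}k^{-1}(C/m)^{j-1}\le C\,\frac{n^2}{mk}.$$

This bounds the expectation of the diagonal terms of $\Lambda^2$. Distinct clusters are disjoint, and the connectivity events of disjoint sets of indices are independent. The square of the same bound therefore controls the other terms. Thus

$$E\Lambda^2\le C\Big(1+\frac{n^4}{m^2k^2}\Big).$$

Finally, sum (4) over the $k$ cubes $Q$ and average over the $z_i$. The squared Hellinger distance in (iii) is at most

$$Ck\,\frac{\delta^4}{k^2}\,E\Lambda^2\le C\frac{\delta^4}k+C\frac{n^4\delta^4}{m^2k^3}\le o(1)+C\big(n\delta^{1+a+3b}\big)^4=o(1)+Cc_0^{4\gamma_2}.$$

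This proves (iii). ∎
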